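# Sharp distribution-free rates for shallow logistic networks with guessed inner weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression in dimension $d\ge 2$ by networks with $K$ logistic neurons whose inner weights stay close to data-independent initial values and whose outer weights are at most quasi-polynomial in $K$. The design distribution on $[0,1]^d$ is arbitrary. The Fourier transform of the regression function decays like $\|\omega\|^{-d-a}$ in an $L_q$ average. We show that, up to logarithmic factors, the smallest worst-case $L_2$ error of such a network is
$$n^{-\frac{d+2a}{2d+2a}}+K^{-2\rho},\qquad \rho=\min\Big\{a,\ \frac{a+(d-1)(1-1/q)}{d},\ \frac12+\frac ad\Big\}.$$
The lower bound holds for every initialization, and one multiscale initialization attains it for all $a$ and $q$. Braun, Kohler, Langer and Walk obtained the rate $n^{-1/2}$ with $\sqrt n$ neurons under pointwise decay of order $d+1$. For the networks above, this order can be lowered to $d+1/2$ and no further. Under their own assumption, linear least squares attains the minimax rate up to logarithms with only $n^{d/(2d+2)}$ neurons. The upper bound combines a Radon transform estimate with an iterated correction of the Monte Carlo error.

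## 1. Introduction

### 1.1. Scope of this article

Braun et al. (2024) proved that a shallow logistic network with about $\sqrt n$ neurons, trained by gradient descent, converges at the rate $n^{-1/2}$ up to logarithms. Their bound holds for every design distribution on $[0,1]^d$, provided the Fourier transform of the regression function satisfies
$$|\hat m(\omega)|\le c_1\|\omega\|^{-d-1}(\log\|\omega\|)^{-2}\qquad(\|\omega\|\ge2).\tag{1}$$
The inner weights hardly move during training, and a linear least squares fit of the outer weights gives the same rate. They call this mechanism *representation guessing*.

Three points remain open in their analysis. The rate does not match their minimax lower bound. Condition (1) is stronger than the moment condition of Barron (1994). Their result for slower decay needs neurons with a periodic projection built in. All three lead to one question:

> *What is the best accuracy that $K$ guessed logistic neurons can guarantee for all design distributions?*

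### 1.2. Nonparametric regression

Throughout, $d\ge2$. We observe $n$ independent copies of a random vector $(X,Y)\in[0,1]^d\times\mathbb R$ and estimate $m(x)=\mathbf E\{Y|X=x\}$. An estimator $m_n$ is judged by its expected $L_2$ error
$$\mathcal E(m_n)=\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$

We normalize Fourier transforms by $h(x)=\int\hat h(\omega)e^{\mathrm i\omega^Tx}d\omega$. For $a>0$ and $1\le q\le\infty$, let $\mathcal F_{a,q}$ consist of the continuous $m:\mathbb R^d\to\mathbb R$ with
$$\int|m|\le c_1\quad\text{and}\quad\|\hat m\,1_{\{\|\omega\|\ge r\}}\|_{q}\le c_1r^{-a-d(1-1/q)}\quad(r\ge1).\tag{2}$$
The case $q=\infty$ is pointwise decay of order $d+a$, so (1) corresponds to $(a,q)=(1,\infty)$. The case $q=2$ covers Sobolev smoothness $a+d/2$. Barron's condition $\int\|\omega\||\hat m|\le c_1$ implies the tail bound for $(a,q)=(1,1)$. By Hölder's inequality on dyadic shells, every $m\in\mathcal F_{a,q}$ satisfies
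$$\|m\|_\infty\le\|\hat m\|_1\le C,\qquad\int_{\|\omega\|\ge r}|\hat m|\le Cr^{-a}\quad(r\ge1).\tag{3}$$

Let $\mathcal D_{a,q}$ be the class of distributions with $m\in\mathcal F_{a,q}$ and $\mathbf E\exp(c_2(Y-m(X))^2)\le2$. The constants $c_1,c_2>0$ are fixed. No further assumption is made on $\mathbf P_X$.

### 1.3. Neural networks with guessed inner weights

Let $\sigma(s)=1/(1+e^{-s})$. We consider estimators
$$\tilde m_n(x)=\alpha_0+\sum_{k=1}^K\alpha_k\,\sigma(\beta_k^Tx+\gamma_k).$$
Initial values $(\beta_k^{(0)},\gamma_k^{(0)})_{k\le K}$ are drawn independently of the data. Their joint law is arbitrary, but may not depend on the distribution of $(X,Y)$. Put
$$J=\lceil(\log K)^2\rceil .$$
We call $\tilde m_n$ a **guessing estimator with $K$ neurons** if, under each distribution in the class considered, with probability at least $3/4$,
$$|\alpha_k|\le2^J\quad\text{and}\quad\|\beta_k-\beta_k^{(0)}\|+|\gamma_k-\gamma_k^{(0)}|\le J+\frac{\|\beta_k^{(0)}\|}{K^2}\qquad\text{for all }k.\tag{4}$$
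Subject to (4), the weights may be computed in any way. The gradient descent network of Braun et al. is an example (Remark 1).

### 1.4. Main results

Our results are governed by the exponent
$$\rho(a,q)=\min\Big\{a,\ \frac{a+(d-1)(1-1/q)}{d},\ \frac12+\frac ad\Big\}.\tag{5}$$

Firstly, every guessing estimator has worst-case error at least $K^{-2\rho}$ on $\mathcal D_{a,q}$, up to logarithms, even for noiseless data. The three terms in (5) come from designs near a point, designs near a hyperplane, and designs spread over the cube.

Secondly, we construct a random hidden layer that approximates each $m\in\mathcal F_{a,q}$ in the supremum norm with error $K^{-\rho}$, up to logarithms. This determines the minimax error of guessing estimators in terms of both $n$ and $K$.

Thirdly, we locate two thresholds. Up to logarithms, $\sqrt n$ guessed neurons can give the rate $n^{-1/2}$ if and only if $\rho\ge1/2$. Under the bound on the outer weights in (4), the minimax rate requires about $n^{d/(2d+2a)}$ neurons even when the inner weights are learned. That many guessed neurons suffice if and only if
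$$a\ge\frac{d}{2d-2}\qquad\text{and}\qquad q\ge q^*:=\frac{2d-2}{d-2},\tag{6}$$
where $q^*=\infty$ for $d=2$. Condition (1) lies in this range in every dimension. The cases $q=1$ and $q=2$ never do, although they have the same minimax rate.

### 1.5. Discussion of related results

#### 1.5.1. On approximation with fixed inner weights

Mhaskar (1996) showed that smooth sigmoidal networks attain the classical Sobolev rates. The closest work to our upper bound is Fu and Wang (2026). They prove that random sigmoidal neurons approximate $H^s$, for integer $s$, at the rate $(K/\log K)^{-s/d}$ in $L_2$ with respect to Lebesgue measure; see also Li, Mao and Xu (2026). Such bounds apply to designs with a bounded density. For arbitrary designs, passing through the Hölder smoothness of $\mathcal F_{a,q}$ gives only the exponent $a/d$. Theorem 2.1 shows that for $q=2$ some loss is unavoidable under (4).

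Liu, Mao and Xu (2025) and He and Tian (2026) give Lebesgue-norm results for powers of the ReLU. Gonon (2023) obtains a uniform error of Monte Carlo order $K^{-1/2}$ under Fourier conditions. Ballarin, Gonon and Grigoryeva (2026) improve on this order when the target has a Hölder continuous mixing density over a compact set of weights. We know of no earlier result giving the exponent (5) or the thresholds (6).

#### 1.5.2. On lower bounds

Barron (1993) proved that no $K$-dimensional linear space approximates his class faster than $K^{-1/d}$. This is the exponent $\rho(1,1)$, and his bound needs no restriction on the outer weights. Arguments based on dimension, as in Yehudai and Shamir (2019) and Siegel and Xu (2024), apply to periodic neurons as well. They therefore cannot give Corollary 2.1, which separates logistic from periodic neurons. Mao and Xu (2025) prove a saturation bound for powers of the ReLU on the sphere with well separated inner weights.

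#### 1.5.3. On related proof strategies

We start from Radon inversion and the sampling argument of Maurey used by Barron (1993). Lemma 4.1 is a trace version, with logarithmic loss, of the mixed-norm inequality of Oberlin and Stein (1982), and follows their interpolation idea. Correcting a residual with fresh batches of samples resembles the golfing scheme of Gross (2011). Deconvolution of the sigmoid followed by quadrature in the bias also appears in Fu and Wang (2026). The bumps with random signs in Section 4.4 are those of the minimax bound of Braun et al., whose proof outline already contains the exponent $(d+2)/(2d+2)$. The covering argument in Section 4.5 is the usual one for sparse trigonometric approximation (cf. DeVore and Temlyakov (1995)).

The new step combines two facts. The set where the Monte Carlo variance is large meets *every* hyperplane in a set of small measure. Correcting the error on that set reproduces the old variance profile at every point of space, multiplied by a small factor.

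### 1.6. Notation

Constants $C,c,c_3,c_4$ are positive and depend only on $d,a,q,c_1,c_2$, as does the meaning of "sufficiently large". We write $A\lesssim B$ for $A\le CJ^CB$. A quantity is *negligible* if it is $O(K^{-A})$ for every $A$; an example is $2^{-J}$.

The unit sphere is $\mathbb S$, with surface measure $d\theta$, and $B_r$ is the centered closed ball of radius $r$. The *spectrum* of a function is the support of its Fourier transform. We put $T_\kappa u=\max\{-\kappa,\min\{u,\kappa\}\}$. For a random element $Z$ of a Hilbert space and a function $u$ on $\mathbb R^d$, let
$$\|Z\|_{(J)}=(\mathbf E\|Z\|^J)^{1/J},\qquad[u]=\sup_H\int_H|u|,$$
where $H$ ranges over all affine hyperplanes.

### 1.7. Outline

Section 2 states the lower bound. Section 3 defines the hidden layer and states the matching upper bounds. The proofs are in Section 4.

## 2. A lower bound for networks with guessed inner weights

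**Theorem 2.1.** *Let $a>0$ and $1\le q\le\infty$. For $K$ sufficiently large, every $n$ and every guessing estimator $\tilde m_n$ with $K$ neurons,*
$$\sup_{\mathcal D_{a,q}}\mathcal E(\tilde m_n)\ge(\log K)^{-C}K^{-2\rho(a,q)}.$$
*For every $\kappa\ge1$, the truncated estimator satisfies*
$$\sup_{\mathcal D_{a,q}}\mathcal E(T_\kappa\tilde m_n)\ge(\log K)^{-C}K^{-2\rho(a,\infty)}.$$
*Both bounds hold already for distributions with $Y=m(X)$.*

Here $\rho(a,\infty)=\min\{a,1/2+a/d\}$, so the two exponents agree when $q\ge q^*$.

Corollary 3.1 of Braun et al. obtains the rate $n^{-1/2}$, up to logarithms, with periodic neurons under the weaker condition
$$|\hat m(\omega)|\le c_1\|\omega\|^{-d}(\log\|\omega\|)^{-2}\qquad(\|\omega\|\ge2).\tag{7}$$
A guessing estimator with polynomially many logistic neurons has no polynomial rate on this class.

**Corollary 2.1.** *Replace the tail bound in (2) by (7). For $K$ sufficiently large and every $n$, every guessing estimator with $K$ neurons has worst-case error at least $(\log K)^{-C}$. The same holds after truncation at any level $\kappa\ge1$.*

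**Remark 1.** The network in Theorem 2.1 of Braun et al. satisfies (4) for large $n$. There $K\asymp\sqrt n$ and $\|\beta_k^{(0)}\|\ge K^5$. The step size $\lambda$ and the number of steps $t$ satisfy $\lambda=o(1/K)$ and $\lambda t\lesssim K$.

For fixed inner weights, their objective $F$ is a nonnegative convex quadratic in $\alpha$ with Hessian norm $O(K)\le1/\lambda$. Hence $\lambda\|\nabla_\alpha F\|^2\le2F(\alpha)$ and $\alpha^T\nabla_\alpha F\ge F(\alpha)-F(0)$. So one step increases $\|\alpha\|^2$ by at most $2\lambda F(0)=2\lambda n^{-1}\sum_iY_i^2$.

With probability at least $3/4$ we have $F(0)\le C$. Since $\|\alpha\|$ is initially bounded, $\|\alpha\|\lesssim K^{1/2}$ throughout training. The gradient in $(\beta_k,\gamma_k)$ is then $\lesssim K^{3/2}$, and the total displacement is $\lesssim K^{5/2}$. This is less than $\|\beta_k^{(0)}\|/K^2$.

**Remark 2.** We do not know whether Theorem 2.1 holds for unrestricted outer weights, or whether the middle term of (5) persists after truncation.

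## 3. A linear least squares neural network estimator

Braun et al. give all inner weight vectors the same length. We use all dyadic lengths and group the neurons in short parallel blocks. Set
$$b=4J^2,\qquad N=\lfloor K/(17J^5)\rfloor .$$
For integers $0\le j\le\log_2K$, $0\le k<J$ and $1\le i\le N$, draw $W_{jki}$ uniformly from $\mathbb S$ and $\Gamma_{jki}$ uniformly from $[-3\sqrt d,3\sqrt d]$, all independently. Let $\mathcal G_K$ be the linear span of the neurons
$$x\mapsto\sigma\big(b\,2^j(W_{jki}^Tx-\Gamma_{jki})-l/J\big),\qquad l\in\mathbb Z,\ |l|\le8J^3.\tag{8}$$
For large $K$ there are at most $K$ of them. Their law depends only on $K$ and $d$.

**Theorem 3.1.** *Let $a>0$, $1\le q\le\infty$, and let $K$ be sufficiently large. For every $m\in\mathcal F_{a,q}$ there is a random $g\in\mathcal G_K$, with outer weights bounded by $K^3$, such that*
$$\mathbf E\sup_{x\in[0,1]^d}|m(x)-g(x)|^2\le(\log K)^CK^{-2\rho(a,q)}.$$

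**Theorem 3.2.** *Let $\tilde m_n$ minimize $\sum_i|Y_i-g(X_i)|^2$ over $g\in\mathcal G_K$, and put $m_n=T_{\log n}\tilde m_n$. For $K$ sufficiently large and $n\ge K$,*
$$\sup_{\mathcal D_{a,q}}\mathcal E(m_n)\le(\log n)^C\Big(\frac Kn+K^{-2\rho(a,q)}\Big).$$
*The same holds if the outer weights are restricted to $[-K^3,K^3]$.*

A different choice of outer weights matches the lower bound for all large $n$ and $K$.

**Theorem 3.3.** *Let $\mathcal R(n,K)$ be the infimum of $\sup_{\mathcal D_{a,q}}\mathcal E(\tilde m_n)$ over all guessing estimators with $K$ neurons. For $n$ and $K$ sufficiently large,*
$$(\log(nK))^{-C}\le\frac{\mathcal R(n,K)}{n^{-\frac{d+2a}{2d+2a}}+K^{-2\rho(a,q)}}\le(\log(nK))^C.$$
*The lower bound $(\log n)^{-C}n^{-(d+2a)/(2d+2a)}$ holds for all estimators.*

**Remark 3.** Under (6), Theorem 3.2 with $K=\lceil n^{d/(2d+2a)}\rceil$ gives the minimax rate up to logarithms. In particular, under (1) the rate $n^{-1/2}$ of Braun et al. improves to $n^{-(d+2)/(2d+2)}$, with fewer neurons. The factor $(\log\|\omega\|)^{-2}$ in (1) changes our lower bounds only by logarithms; see the end of Section 4.4.

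**Remark 4.** Let $K=\lceil\sqrt n\rceil$. If $\rho\ge1/2$, Theorem 3.2 gives the rate $n^{-1/2}$ up to logarithms. If $\rho<1/2$, Theorem 2.1 excludes this rate for guessing estimators. For $q=\infty$ the condition is $a\ge1/2$, that is, decay of order $d+1/2$. For $a=1$ it is $q\ge2-2/d$, which includes Barron's case $q=1$ only in the plane.

**Remark 5.** The estimator in the proof of Theorem 3.3 searches a large finite set and is not computationally efficient. The estimator in Theorem 3.2 requires only one linear least squares fit.

## 4. Proofs

Throughout, $K$ is sufficiently large.

### 4.1. Two estimates for the Radon transform

For $v=(\theta,t)\in\mathbb S\times\mathbb R$, write $v(x)=\theta^Tx-t$ and $dv=d\theta\,dt$. If $\hat h$ is bounded and supported in $B_b$, define the filtered Radon transform
$$Gh(\theta,t)=\int_0^\infty\hat h(r\theta)e^{\mathrm irt}r^{d-1}dr .$$
Polar coordinates and Plancherel's theorem give
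$$h(x)=\int_{\mathbb S} Gh(\theta,\theta^Tx)\,d\theta,\qquad\int|Gh(\theta,t)|^2dt=2\pi\int_0^\infty|\hat h(r\theta)|^2r^{2d-2}dr.\tag{9}$$
Put
$$D=K^2,\qquad U(s)=\frac1{1+\min\{|s|,D\}},\qquad Q_h(x)=\int|Gh(v)|^2\,U(v(x))\,dv.$$
The function $Q_h$ will control the variance of a Monte Carlo approximation of $h$. Since $U(s)\le(1+|s-s'|)U(s')$,
$$Q_h(x)\le(1+\|x-y\|)\,Q_h(y).\tag{10}$$

Fix a smooth even $\zeta$, supported in $[-2,2]$ and equal to one on $[-1,1]$. For $p\in\{d/2,d-1\}$ let $\Phi_p(t)=\int_0^\infty r^p\zeta(r/b)e^{\mathrm irt}dr$. As $p\ge1$, the second derivative of $r_+^p\zeta(r)$ is a finite measure. Therefore
$$|\Phi_p(t)|\lesssim(1+|t|)^{-2},\qquad\int|\Phi_p(t-s)|\,U(t)\,dt\lesssim U(s).\tag{11}$$
The second bound follows by splitting the integral at $|t-s|=|s|/2$.

**Lemma 4.1.** *Let $\hat f$ be bounded and supported in $B_1$, with $\|\hat f\|_{q^*}\le1$. Then $Q_f\le C$ and $[1_{B_D}Q_f^{d-1}]\lesssim1$.*

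*Proof.* Put $p=q^*/2=(d-1)/(d-2)$ and $e(\theta)=\int|Gf(\theta,t)|^2dt$. By (9) and Jensen's inequality, $\|e\|_p\le C$. In particular $Q_f\le\|e\|_1\le C$.

The function $U_0=U-1/(1+D)$ is nonnegative and has integral $\lesssim1$. Let $w_\theta=e(\theta)^{-1}|Gf(\theta,\cdot)|^2*U_0$, with $w_\theta=0$ if $e(\theta)=0$. Then $0\le w_\theta\le1$, $\|w_\theta\|_1\lesssim1$, and $w_\theta$ has spectrum in $[-1,1]$. Moreover,
$$Q_f(x)=\int e(\theta)\,w_\theta(\theta^Tx)\,d\theta+\frac{\|e\|_1}{1+D}.$$
Fix a hyperplane $H$. Any term of size $\lesssim1/D$ has norm $\lesssim1$ in $L_{d-1}(H\cap B_D)$ and can be ignored.

If $d=2$, then $e\le C$ and $H$ is a line with some unit direction $\xi$. The integral of $w_\theta(\theta^Tx)$ over $H\cap B_D$ is $\lesssim\min\{D,|\theta^T\xi|^{-1}\}$. Integration over $\theta$ proves the claim.

Now let $d\ge3$. For powers of two $1\le\lambda<D$, define $w_{\theta,\lambda}$ by
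$$\hat w_{\theta,\lambda}(r)=\hat w_\theta(r)\big(\zeta(\lambda r)-\zeta(2\lambda r)\big).$$
These transforms are $\lesssim1$ in modulus and are supported in $1/(2\lambda)\le|r|\le2/\lambda$. The remainder $w_\theta-\sum_\lambda w_{\theta,\lambda}$ has spectrum in $[-2/D,2/D]$, so it is $\lesssim1/D$ in modulus. Consider the linear operator
$$A_\lambda u(x)=\int u(\theta)\,w_{\theta,\lambda}(\theta^Tx)\,d\theta .$$
We have $\|A_\lambda u\|_\infty\lesssim\lambda^{-1}\|u\|_1$. Also, for $r>0$,
$$\widehat{A_\lambda u}(r\theta)=r^{1-d}\big(u(\theta)\hat w_{\theta,\lambda}(r)+u(-\theta)\hat w_{-\theta,\lambda}(-r)\big),$$
so $\|A_\lambda u\|^2_{L_2(\mathbb R^d)}\lesssim\lambda^{d-2}\|u\|_2^2$. The frequency normal to $H$ ranges over an interval of length $4/\lambda$. The Cauchy–Schwarz inequality in that variable gives
$$\|A_\lambda u\|_{L_2(H)}\lesssim\lambda^{(d-3)/2}\|u\|_2 .$$
Interpolate by the Riesz–Thorin theorem, with weight $2/(d-1)$ on this last bound. The powers of $\lambda$ cancel, and $\|A_\lambda e\|_{L_{d-1}(H)}\lesssim\|e\|_p\le C$. Summing over the $O(\log D)$ values of $\lambda$ completes the proof. $\square$

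**Lemma 4.2.** *Let $\chi$ be a Schwartz function with $0\le\chi\le1$ and $[\chi]\le D$. Let $|\psi(s)|\lesssim(1+|s|)^{-2}$, and suppose that $h(y)=\chi(y)\psi(v(y))$ is a Schwartz function with spectrum in $B_b$. Then*
$$Q_h(x)\lesssim[\chi]\;U(v(x))\qquad(x\in\mathbb R^d).$$

*Proof.* After a translation and a rotation, $x=0$ and $v(y)=s-t$ for $y=(y',s)\in\mathbb R^{d-1}\times\mathbb R$. The slices $h_s=h(\cdot,s)$ satisfy $\|h_s\|_2\le[\chi]^{1/2}|\psi(s-t)|$. Also $\|h\|_1\lesssim[\chi]$.

Write $\theta'=(\nu\sin\vartheta,\cos\vartheta)$, with $\nu$ a unit vector in $\mathbb R^{d-1}$ and $0<\vartheta<\pi$. Then $d\theta'=(\sin\vartheta)^{d-2}d\vartheta\,d\nu$, where $d\nu$ is counting measure if $d=2$. The directions with $|\cot\vartheta|>D^2$ have measure at most $CD^{-2}$. By (9), their contribution to $Q_h(0)$ is $\lesssim[\chi]^2D^{-2}\le2[\chi]U(t)$.

Let $\Theta$ be the set of remaining directions. Define $w_{s,\nu}\in L_2(\mathbb R)$ by
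$$\hat w_{s,\nu}(r)=1_{\{r>0\}}\,r^{(d-2)/2}\,\widehat{h_s}(r\nu).$$
Then $\int\|w_{s,\nu}\|_2^2\,d\nu=C\|h_s\|_2^2$. In the definition of $Gh$, insert the factor $\zeta(r/b)$ and use $\hat h(\omega',\omega_d)=(2\pi)^{-1}\int\widehat{h_s}(\omega')e^{-\mathrm is\omega_d}ds$. Parseval's formula gives $Gh=(2\pi)^{-2}\int G_s\,ds$, where
$$G_s(\theta',t')=(\sin\vartheta)^{-(d-2)/2}\int w_{s,\nu}(z)\,\Phi_{d/2}(t'-s\cos\vartheta-z\sin\vartheta)\,dz .$$
The integral of the modulus of the kernel over $z$ is $\lesssim1/\sin\vartheta$. So the Cauchy–Schwarz inequality and (11) yield
$$\int_\Theta\int|G_s(\theta',t')|^2U(t')\,dt'd\theta'\lesssim\iint|w_{s,\nu}(z)|^2I(s,z)\,dz\,d\nu,$$
where
$$I(s,z)=\int_{|\cot\vartheta|\le D^2}\frac{U(s\cos\vartheta+z\sin\vartheta)}{\sin\vartheta}\,d\vartheta.$$
Use $U(y)\le(1+|y|)^{-1}+D^{-1}$ and substitute $u=\cot\vartheta$. This gives
$$I(s,z)\le\int_{-D^2}^{D^2}\frac{du}{\sqrt{1+u^2}+|su+z|}+\frac{C\log D}D .$$
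The last integral is at most $C\log D$. It is also at most $2|s|^{-1}\log(1+|s|D^2)$, which decreases in $|s|$. Hence $I(s,z)\lesssim U(s)$, uniformly in $z$.

By Minkowski's inequality, the square root of the contribution of $\Theta$ to $Q_h(0)$ is
$$\lesssim\int\|h_s\|_2\,U(s)^{1/2}ds\le\big([\chi]U(t)\big)^{1/2}\int|\psi(s)|(1+|s|)^{1/2}ds\lesssim\big([\chi]U(t)\big)^{1/2}.\qquad\square$$

### 4.2. Approximation error of networks with random inner weights

For $0\le k\le J$ put $b_k=3Jk+1\le b$. For $k<J$ define
$$\psi_k(s)=\frac{\sin((b_k+J)s)}{\pi s}\Big(\frac{\sin s}s\Big)^J .$$
The last factor is the characteristic function of a distribution on $[-J,J]$. Thus $\int\psi_k(s)e^{-\mathrm irs}ds$ equals one for $|r|\le b_k$ and vanishes for $|r|\ge b_k+2J$. Furthermore,
$$|\psi_k(s+\mathrm iz)|\le b\,e^{b|z|}\min\{1,|s|^{-J}\}\qquad(s,z\in\mathbb R).\tag{12}$$
If $\hat h$ is bounded and supported in $B_{b_k}$, then (9) gives
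$$h(x)=\int Gh(v)\,\psi_k(v(x))\,dv.\tag{13}$$

We use Rosenthal's inequality in the following form, a consequence of Theorem 4.1 in Pinelis (1994). For independent random elements $Z_i$ of a separable Hilbert space,
$$\Big\|\sum_i(Z_i-\mathbf EZ_i)\Big\|_{(J)}\le CJ\Big\{\Big(\sum_i\mathbf E\|Z_i\|^2\Big)^{1/2}+\Big(\sum_i\mathbf E\|Z_i\|^J\Big)^{1/J}\Big\}.\tag{14}$$

Let $3\le L\le D/2$, and assume that
$$M:=\frac{N}{2L|\mathbb S|}\ge1.$$
Let $v_{ki}$, for $0\le k<J$ and $1\le i\le N$, be independent and uniform on $\mathbb S\times[-L,L]$. A *ridge sum* is a function $\sum_{k,i}\lambda_{ki}\psi_k(v_{ki}(x))$ with random complex coefficients. Fix a nonnegative Schwartz function $\phi$ on $\mathbb R^d$ with integral one and spectrum in $B_1$.

**Lemma 4.3.** *There is a constant $c_3$ with the following property. Let $f$ have spectrum in $B_1$, let $\tau>0$, and put $V=Q_f+\tau$. Let $S$ be a bounded Borel set, and suppose that*
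$$\|\hat f\|_\infty^2\le M\tau,\qquad[1_SV]\le J^{-c_3}M\tau .$$
*Put $\chi=1_S*\phi$. Then there is a ridge sum $g$ with $\|\lambda_{ki}\|_{(J)}\le\sqrt{\tau/M}$ such that*
$$\|f(x)-g(x)\|_{(J)}\lesssim\big(1-\chi(x)+M2^{-J}\big)\sqrt{V(x)/M}\qquad(\|x\|\le L-2).$$

*Proof.* Write $\eta=J^{-c_3}$. The implied constants below depend neither on $c_3$ nor on $k$. By (10), $\chi V$ is at most the convolution of $1_SV$ with $(1+\|\cdot\|)\phi$. Hence $[\chi V]\le C\eta M\tau$. Since $V\ge\tau$,
$$[\chi]\le C\eta M\le D,\qquad[\chi V^{1/2}]\le C\eta M\tau^{1/2}.\tag{15}$$

Start with $f_0=f$ and define
$$g_k(x)=\frac1M\sum_{i=1}^NGf_k(v_{ki})\,\psi_k(v_{ki}(x)),\qquad\bar g_k(x)=\int_{|t|\le L}Gf_k(v)\,\psi_k(v(x))\,dv,$$
$$r_k=\bar g_k-g_k,\qquad f_{k+1}=\chi\, r_k .$$
Given the batches before the $k$-th, $g_k$ has mean $\bar g_k$. The function $f_{k+1}$ is Schwartz, with spectrum in the ball of radius $b_k+2J+1\le b_{k+1}$. We prove by induction that, for all $x\in\mathbb R^d$ and all $v$,
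$$\|Q_{f_k}(x)^{1/2}\|_{(J)}\le2^{-k}V(x)^{1/2},\qquad\|Gf_k(v)\|_{(J)}\le2^{-k}(M\tau)^{1/2}.\tag{16}$$
For $k=0$ this follows from the assumptions.

Assume (16) for some $k<J$ and fix $x$. Let $\Psi$ be a deterministic Hilbert-valued function with $\|\Psi(v)\|^2\le A\,U(v(x))$, and put $Z_i=M^{-1}Gf_k(v_{ki})\Psi(v_{ki})$. Given the earlier batches, the second moments of the $Z_i$ sum to at most $AQ_{f_k}(x)/M$. By (16) and independence, $\|Z_i\|_{(J)}\le2^{-k}(A\tau/M)^{1/2}$. Apply (14) conditionally, take the norm $\|\cdot\|_{(J)}$, and use $N^{1/J}\le2$. It follows that the conditionally centered sum of the $Z_i$ has norm
$$\lesssim2^{-k}\big(AV(x)/M\big)^{1/2}.$$

We use this bound twice. With $\Psi(v)=\psi_k(v(x))$ we have $A\lesssim1$, so
$$\|r_k(x)\|_{(J)}\lesssim2^{-k}\big(V(x)/M\big)^{1/2}.\tag{17}$$
Next let $\Psi(v)=G\big(\chi\cdot\psi_k(v(\cdot))\big)$, regarded as an element of $L_2(U(v'(x))\,dv')$. Lemma 4.2 and (15) give $A\lesssim\eta M$, so
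$$\|Q_{f_{k+1}}(x)^{1/2}\|_{(J)}\lesssim\eta^{1/2}\,2^{-k}V(x)^{1/2}.$$
Finally, $Gf_{k+1}(v)=(2\pi)^{-d}\int\chi(y)r_k(y)\Phi_{d-1}(-v(y))\,dy$. Apply Minkowski's inequality and integrate first over the level sets of $v(\cdot)$. By (11), (15) and (17),
$$\|Gf_{k+1}(v)\|_{(J)}\lesssim2^{-k}M^{-1/2}[\chi V^{1/2}]\lesssim\eta\,2^{-k}(M\tau)^{1/2}.$$
If $c_3$ is large enough, the last two displays give (16) for $k+1$.

Put $g=\sum_{k<J}g_k$. Its coefficients satisfy the claimed bound by (16), and
$$f-g=\sum_{k<J}(f_k-\bar g_k)+(1-\chi)\sum_{k<J}r_k+\chi\, r_{J-1}.$$
If $\|x\|\le L-2$ and $|t|>L$, then $|v(x)|>2$. So (12), (13) and (16) give $\|f_k(x)-\bar g_k(x)\|_{(J)}\lesssim2^{-J}(M\tau)^{1/2}$. The other terms are bounded by (17). $\square$

**Lemma 4.4.** *Let $1\le p\le q^*$, and let $\hat f$ be supported in $B_1$ with $\|\hat f\|_p\le1$. Then there is a ridge sum $g$ with $\|\lambda_{ki}\|_{(J)}\lesssim1$ and*
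$$\|f(x)-g(x)\|_{(J)}\lesssim M^{-(1-1/p)}\qquad(\|x\|\le L-2).$$

*Proof.* Suppose first that
$$\|\hat f\|_{q^*}\le1,\qquad\|\hat f\|_\infty\le M^{1/q^*}.\tag{18}$$
Choose
$$\tau=J^{c_4}M^{-1/(d-1)},\qquad S=\{y\in B_D:Q_f(y)>\tau\}.$$
Then $M\tau\ge M^{2/q^*}\ge\|\hat f\|_\infty^2$. On $S$ we have $V\le2\tau^{2-d}Q_f^{d-1}$, so Lemma 4.1 gives
$$[1_SV]\lesssim\tau^{2-d}=J^{-c_4(d-1)}M\tau .$$
Hence Lemma 4.3 applies once $c_4$ is fixed large enough.

Let $\|x\|\le L$ and $y\notin S$. We claim that $V(x)\le C(1+\|x-y\|)\tau$. If $y\in B_D$, this follows from (10). Otherwise $\|x-y\|\ge D/2\ge1/(2\tau)$, and it follows from $Q_f\le C$. Integrating against $\phi(x-y)$ over $y\notin S$ gives $(1-\chi(x))V(x)\le C\tau$. Thus both the error and the coefficients in Lemma 4.3 are
$$\lesssim\sqrt{\tau/M}\lesssim M^{-d/(2d-2)}=M^{-(1-1/q^*)}.$$

In general, discard the part of $\hat f$ where $|\hat f|>M^{1/p}$. Its $L_1$ norm is at most $M^{-(1-1/p)}$. The remaining part, multiplied by $M^{1/q^*-1/p}$, satisfies (18). Apply the first case and scale back. $\square$

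The next lemma turns each term of a ridge sum into one block of neurons.

**Lemma 4.5.** *For each $k<J$ there are coefficients $u_l$ with $|u_l|\lesssim1$ such that*
$$\sup_{s\in\mathbb R}\Big|\psi_k(s)-\sum_{|l|\le8J^3}u_l\,\sigma(bs-l/J)\Big|\lesssim2^{-J}.$$

*Proof.* Put
$$u(y)=\frac{\mathrm ib}{2\pi}\big(\psi_k(y-\mathrm i\pi/b)-\psi_k(y+\mathrm i\pi/b)\big),$$
so that $\hat u(r)=(\mathrm ib/\pi)\sinh(\pi r/b)\hat\psi_k(r)$. Then
$$\psi_k(s)=\int u(y)\,\sigma(b(s-y))\,dy .$$
Indeed, both sides vanish as $s\to-\infty$. Their derivatives agree because $\int\sigma'(s)e^{-\mathrm irs}ds=\pi r/\sinh(\pi r)$.

The function $\sigma$ is analytic and bounded by one on $|\operatorname{Im}z|\le\pi/2$. By (12), the integrand is therefore analytic on $|\operatorname{Im}y|\le\pi/(2b)$ and bounded there by $Cb^2\min\{1,|\operatorname{Re}y|^{-J}\}$. Shifting the contour shows that its Fourier transform is $\lesssim e^{-\pi|r|/(2b)}$ in modulus.

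By Poisson summation, the trapezoidal rule with nodes $l/(bJ)$, $l\in\mathbb Z$, has error $\lesssim e^{-\pi^2J}$. The nodes with $|l|>8J^3$ lie outside $[-2,2]$ and contribute $\lesssim2^{-J}$. Take $u_l=u(l/(bJ))/(bJ)$. $\square$

### 4.3. Proof of Theorem 3.1

At the scale $R=2^j$ we use the variable $y=Rx$ and set
$$L=3\sqrt d\,R,\qquad v_{ki}=(W_{jki},R\,\Gamma_{jki}).$$
Then $M\asymp N/R$, and $x\in[0,1]^d$ implies $\|y\|\le L-2$. Let $R_0$ be the largest power of two with $R_0^d\le J^{-c_3-1}N$. Let $R_1$ be the largest with $M\ge1$. Up to powers of $J$, these equal $K^{1/d}$ and $K$, and $R_0<R_1\le K$. We split $\hat m$ into three ranges.

*High frequencies.* By (3), the range $\|\omega\|>R_1$ contributes $\lesssim K^{-a}$ uniformly in $x$. We discard it.

*Low frequencies.* Let $m_0$ be the part with $\|\omega\|\le R_0$, and put $f(y)=cR_0^{-d}m_0(y/R_0)$. Since $\|\hat m\|_\infty\le c_1$, a small $c$ ensures $\|\hat f\|_\infty\le1$ and $Q_f\le1$. Apply Lemma 4.3 at the scale $R_0$ with $\tau=1$ and $S=B_{2L}$. This is allowed because
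$$[1_SV]\le CR_0^{d-1}\le CJ^{-c_3-1}M\le J^{-c_3}M .$$
On $B_L$ the function $1-\chi$ is negligible, because $\phi$ is Schwartz and $L\gtrsim K^{1/d}$. So a ridge sum approximates $m_0$ with negligible error, and its coefficients have norm $\lesssim K$.

*Intermediate frequencies.* For dyadic $R_0<R\le R_1$, let $m_R$ be the part with $R/2<\|\omega\|\le R$. Put
$$p=\min\{q,q^*\},\qquad\mu=1-\frac1p=\min\Big\{1-\frac1q,\ \frac d{2d-2}\Big\}.$$
By (2), the function $f(y)=cR^am_R(y/R)$ satisfies $\|\hat f\|_p\le1$ for a small $c$. Lemma 4.4 approximates $m_R$ with error $\lesssim R^{-a}(K/R)^{-\mu}$. This expression is monotone in $R$, so the sum over all scales is
$$\lesssim K^{-a}+K^{-(a+(d-1)\mu)/d}\le2K^{-\rho(a,q)}.$$

So far all errors are measured in $\|\cdot\|_{(J)}$ at a fixed $x\in[0,1]^d$. By Markov's inequality, all ridge coefficients are at most $K^2$ outside an event of probability at most $K2^{-J}$. On this exceptional event take $g=0$, which adds a negligible amount to the expected squared error.

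Otherwise replace each $\psi_k$ by the sum in Lemma 4.5 and take real parts. This causes a negligible error. It produces exactly the neurons (8), with outer weights at most $K^3$.

Both $g$ and $m_0+\sum_Rm_R$ have Lipschitz constant at most $K^6$. It therefore suffices to bound their difference on a grid of mesh $K^{-6-a}$, which has at most $K^C$ points. Taking the maximum over the grid increases $\|\cdot\|_{(J)}$ by a factor of at most $K^{C/J}\le2$. $\square$

### 4.4. Proof of Theorem 2.1 and Corollary 2.1

Fix a smooth $\varphi$ supported in $B_{1/2}$ and equal to one on $B_{1/8}$. Let $A$ be symmetric and positive definite with operator norm $R$, and put $s=a+d(1-1/q)$. For $m(x)=\epsilon\varphi(A(x-z))$, a change of variables gives
$$\big\|\,\|\omega\|^s\hat m\,\big\|_q\le C\epsilon R^s(\det A)^{-(1-1/q)}.\tag{19}$$
The tail bound in (2) holds whenever the left side is at most $c_1$. In all the examples below, $Y=m(X)$.

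**Designs near a point and near a hyperplane.** Let $z\in[1/3,2/3]^d$ and $\xi\in\mathbb S$. Put
$$X=z+l\xi/R+Z,$$
where $l$ is uniform on $\{-J,\dots,J\}$ and $Z$ is independent of $l$. We make two choices.

- *Point case.* Take $R=J^3K$, $Z=0$, $A=R\cdot\mathrm{Id}$ and $\epsilon=cR^{-a}$.
- *Hyperplane case.* Take $R=J^3K^{1/d}$ and $\epsilon=cR^{-a-(d-1)(1-1/q)}$. Let $A$ multiply $\xi$ by $R$ and fix $\xi^\perp$. In an orthonormal basis of $\xi^\perp$, let $Z\in\xi^\perp$ have independent coordinates. Each coordinate is a sum of $2J$ independent uniform variables on $[-1/(16dJ),1/(16dJ)]$.

In both cases $\|Z\|\le1/8$ and $X\in[0,1]^d$. By (19), $m=\epsilon\varphi(A(\cdot-z))$ belongs to $\mathcal F_{a,q}$ for a small $c$. Also $m(X)=\epsilon1_{\{l=0\}}$.

For a function $g$, put $F_g(u)=\mathbf E\,g(z+u\xi+Z)$, with expectation over $Z$, and
$$\mathcal L(g)=4^{-J}\sum_{l=-J}^J(-1)^l\binom{2J}{J+l}F_g(l/R).$$
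This is a normalized difference of order $2J$. It annihilates constants, and
$$\mathcal L(m)\ge\frac\epsilon{2J+1},\qquad|\mathcal L(g)|\le(2J+1)\int|g|\,d\mathbf P_X,\qquad|\mathcal L(g)|\le\frac{\|F_g^{(2J)}\|_\infty}{4^JR^{2J}}.\tag{20}$$

Let $g(x)=\sigma(\beta^Tx+\gamma)$, and let $\beta_\perp$ be the component of $\beta$ in $\xi^\perp$. Each of the following conditions implies $|\mathcal L(g)|\le4^{-J}$.

1. *The neuron is flat:* $\|\beta\|\le R/(2J)$. Cauchy's estimate gives $\|\sigma^{(2J)}\|_\infty\le(2J)!$, and hence $\|F_g^{(2J)}\|_\infty\le R^{2J}$.
2. *The neuron is transversal:* we are in the hyperplane case, $\beta\ne0$, and $\|\beta_\perp\|\ge16d^2J\|\beta\|/R$. Then $\beta^TZ$ contains $2J$ independent summands that are uniform on $[-w,w]$ for some $w\ge\|\beta\|/R$. Averaging over one summand and then differentiating multiplies the supremum norm by at most $1/w$. Hence $\|F_g^{(2J)}\|_\infty\le(\|\beta\|/w)^{2J}\le R^{2J}$.
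3. *The neuron is saturated:* on the support of $X$, either $\beta^Tx+\gamma\ge2J$ throughout or $\beta^Tx+\gamma\le-2J$ throughout. Then $g$ is within $e^{-2J}$ of a constant there.

Suppose that a neuron satisfies none of these conditions. Then $J\le2J^2\|\beta\|/R$, and $|\beta^T(x-z)|\le CJ\|\beta\|/R$ on the support of $X$. Consequently $\beta\neq0$ and
$$|\beta^Tz+\gamma|\le\frac{CJ^2}R\|\beta\|,\qquad\text{and in the hyperplane case}\quad\|\beta_\perp\|\le\frac{CJ^2}R\|\beta\|.\tag{21}$$
Since $R\le K^2$, the displacement allowed by (4) is at most $(2J^2\|\beta\|+\|\beta^{(0)}\|)/R$. It follows that $\|\beta\|\le2\|\beta^{(0)}\|$. So the initial weights have $\beta^{(0)}\ne0$ and satisfy (21) with a larger $C$.

Choose $z$ and $\xi$ independently and uniformly. For fixed weights with $\beta^{(0)}\ne0$, the event (21) has probability at most $CJ^2/R$ in the point case and at most $C(J^2/R)^d$ in the hyperplane case. In both cases, the probability that it occurs for some initial neuron is at most $C/J\le1/4$. By Fubini's theorem we can fix $z$ and $\xi$ so that this bound holds over the initialization alone.

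For the resulting distribution, with probability at least $1/2$, (4) holds and every neuron satisfies one of the three conditions. Then $|\mathcal L(\tilde m_n)|\le K2^{-J}$, which is negligible. By (20),
$$\int|\tilde m_n-m|\,d\mathbf P_X\ge\frac{\epsilon}{2(2J+1)^2}.$$
Hence $\mathcal E(\tilde m_n)\gtrsim\epsilon^2$. This gives the first two terms of (5).

In the point case, $\mathbf P_X$ has $2J+1$ atoms of equal mass, and the error at one of them is $\gtrsim\epsilon$. At each atom, $|T_\kappa\tilde m_n-m|\ge\min\{|\tilde m_n-m|,1/2\}$. So the bound with exponent $a$ also holds after truncation.

**Designs spread over the cube.** For a large integer $R$, let $X$ be uniform on the points $x_i$ of $\{1/R,\dots,1\}^d$. For signs $e=(e_i)$ put
$$m_e(x)=\epsilon\sum_ie_i\,\varphi(R(x-x_i)),\qquad\epsilon=cR^{-a-d/2}(\log R)^{-1/2}.\tag{22}$$
Let the signs be independent and uniform. Apply Hoeffding's inequality on a grid of polynomial size in the period cell $[0,2\pi R]^d$. With probability at least $1-1/R$,
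$$\sup_\omega\Big|\sum_ie_i\exp(-\mathrm i\omega^Tx_i)\Big|\le C\sqrt{R^d\log R}.$$
Call such signs *admissible*. By (19) with $A=R\cdot\mathrm{Id}$, they give $m_e\in\mathcal F_{a,q}$.

Now take $R=\lceil(J^2K)^{1/d}\rceil$. Consider any network $g$ with $K$ neurons, arbitrary inner weights and $|\alpha_k|\le2^J$. Round the neuron values at the $x_i$ down to multiples of $4^{-J}$, and then round the outer weights to multiples of $2^{-J}$. This changes each $g(x_i)$ by at most $(2K+1)2^{-J}\le\epsilon/2$.

The rounded values of one neuron are determined by the position of $(\beta,\gamma)$ relative to at most $4^JR^d$ hyperplanes in $\mathbb R^{d+1}$. There are at most $\exp(CJ)$ such positions. So the rounded networks give at most $\exp(CKJ)$ value vectors $u$.

For a fixed $u$, the probability that $e_iu_i>0$ for at least three quarters of the indices is at most $\exp(-R^d/8)$. As $R^d\ge J^2K$, some admissible $e$ avoids all these events. For this $e$, every such network satisfies $e_ig(x_i)\le\epsilon/2$ at a quarter of the points or more, and so does $T_\kappa g$. The $L_2$ error is therefore at least
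$$\epsilon^2/16\gtrsim K^{-1-2a/d}.$$
This gives the third term of (5), with no restriction on the inner weights, and proves Theorem 2.1.

**Logarithmic weights.** The point-case function and the admissible functions (22) satisfy
$$|\hat m(\omega)|\le CR^{-d-a}(1+\|\omega\|/R)^{-d-a-1}.$$
After division by $C(\log R)^2$, they satisfy $|\hat m(\omega)|\le c_1\|\omega\|^{-d-a}(\log\|\omega\|)^{-2}$ for $\|\omega\|\ge2$. For $a=1$ this is (1). For $a=0$ it is (7), and the point case with $\epsilon=c(\log R)^{-2}$ proves Corollary 2.1. $\square$

### 4.5. Proofs of Theorems 3.2 and 3.3

Let $\mathcal G$ be a class of functions whose subgraphs have VC dimension at most $\Delta$, where $\Delta\ge1$. Suppose that $|Y|\le\kappa$ with $\kappa\ge1$. Theorem 11.5 in Györfi et al. (2002) bounds the expected $L_2$ error of the least squares estimator over $\mathcal G$, truncated at $\kappa$, by
$$C\kappa^4\log(\kappa n)\frac\Delta n+2\inf_{g\in\mathcal G}\int|g-m|^2d\mathbf P_X\qquad(n\ge2).$$

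Apply this to $T_\kappa Y$ with $\kappa=\log n$. On $\mathcal D_{a,q}$ we have $\mathbf P\{|Y|>\kappa\}\le2\exp(-c(\log n)^2)$ for large $n$. So truncating the responses changes the sample with probability at most $n^{-2}$. It changes the regression function by at most $\mathbf E\{Y^21_{\{|Y|>\kappa\}}\}\le1/n$ in squared $L_2(\mathbf P_X)$ norm. Hence the truncated least squares estimator based on the original data satisfies
$$\mathcal E(m_n)\le C(\log n)^5\frac\Delta n+C\inf_{g\in\mathcal G}\int|g-m|^2d\mathbf P_X.\tag{23}$$

*Proof of Theorem 3.2.* Condition on the hidden layer. The space $\mathcal G_K$ has dimension at most $K$, so $\Delta\le K+1$ for this space and all its subsets. Combine (23) with Theorem 3.1. $\square$

*Proof of Theorem 3.3.* **Lower bound.** Theorem 2.1 gives the term in $K$. For the term in $n$, use (22) with $R=\lceil n^{1/(2d+2a)}\rceil$ and independent centered Gaussian noise of a small fixed variance.

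Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Cn\epsilon^2R^{-d}$, which tends to zero. By Pinsker's inequality, under uniformly random signs, any estimator misses the sign at a given grid point with probability at least $1/4$. Its average error is therefore at least $\epsilon^2/4$.

Clipping the estimator to $[-\epsilon,\epsilon]$ does not increase its error. After clipping, the inadmissible signs contribute at most $4\epsilon^2/R$ to the average. So some admissible $e$ has error at least
$$\epsilon^2/8\ge c(\log n)^{-1}n^{-(d+2a)/(2d+2a)}.$$

**Upper bound.** Keep the same $R$ and put $\delta=R^{-a-d/2}\sqrt{\log R}$. We first cover $\mathcal F_{a,q}$ by at most $R^{CR^d}$ balls of radius $C\delta$ in the supremum norm on $[0,1]^d$. Split $m$ by frequency and use (3).

- The part with $\|\omega\|\le R$ is within $C2^{-R}$ of its Taylor polynomial of degree $CR$. These polynomials form a bounded set in a normed space of dimension at most $CR^d$. So $R^{CR^d}$ balls of radius $\delta$ cover them.
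- The part with $R<\|\omega\|\le R^{1+d/(2a)}$ equals $\lambda\,\mathbf E\cos(\omega^Tx+t)$, where $0\le\lambda\le CR^{-a}$ and the frequency $\omega$ and phase $t$ are random. By Hoeffding's inequality on a grid of size $R^C$, it is within $C\delta$ of $\lambda$ times an average of $R^d$ such cosines. Rounding all parameters to precision $R^{-C}$ leaves at most $R^{CR^d}$ possibilities.
- The remaining part is bounded by $C\delta$.

After doubling the radius we may choose the centers in $\mathcal F_{a,q}$. Let $m^*$ be the least squares estimator over the centers. By (3), truncation at $\log n$ does not change it. Since $\Delta\le CR^d\log R$, (23) gives
$$\mathcal E(m^*)\le(\log n)^Cn^{-(d+2a)/(2d+2a)}.$$

The hidden layer (8) is independent of $m^*$. Conditionally on the data, let $\tilde m_n$ be the network that Theorem 3.1 provides for $m^*\in\mathcal F_{a,q}$. Its inner weights are the initial ones, and its outer weights are at most $K^3\le2^J$. So it is a guessing estimator, and
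$$\mathcal E(\tilde m_n)\le2\,\mathcal E(m^*)+2(\log K)^CK^{-2\rho(a,q)}.\qquad\square$$
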